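# Intermediate VC Dimension Bounds for Staircase Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

To each infinite binary sequence $s$ we associate a nondecreasing, piecewise constant activation function with infinitely many steps. We show that the largest VC dimension of a feedforward network with this activation, $W$ independent parameters and $2\le L\le W$ layers is $\Theta(W\log W+W\log p_s(L))$, where $p_s(L)$ counts the distinct blocks of length $L$ in $s$. Consequently, for every $0<\alpha<1$ there is a bounded monotone activation whose VC dimension grows as $W\log W+WL^\alpha$, and as $W^{1+\alpha}$ when the depth is unrestricted. These rates lie strictly between the $W\log W$ of threshold networks and the lower bounds $WL$ and $W^2$ known for sigmoids with a nonzero derivative.

## 1 MOTIVATION

Call $\sigma:\mathbf R\to\mathbf R$ a *sigmoid* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Let $V_\sigma(W,L)$ be the largest VC dimension of a feedforward network with activation $\sigma$, at most $W$ parameters and at most $L$ layers. Bartlett, Maiorov and Meir [BMM98, Theorem 3.1], extending [KS97], proved that a sigmoid with a nonzero derivative at a single point satisfies

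$$V_\sigma(W,L)\ge\lfloor L/2\rfloor\lfloor W/2\rfloor\qquad\text{for }W\ge 10L-14. \tag{1}$$

For piecewise polynomial activations they also obtained the upper bound $O(WL\log W+WL^2)$. For the ReLU, these bounds were sharpened to $\Omega(WL\log(W/L))$ and $O(WL\log W)$ in [BHLM19].

Threshold networks behave differently. Their VC dimension is $\Theta(W\log W)$ at every depth $L\ge2$ [BH89, Sak93, Maa94], and the upper bound persists for any activation with finitely many constant pieces [BHLM19]. Thus in the known examples depth either contributes nothing or contributes at least linearly. We ask how far the derivative hypothesis in (1) can be weakened, and whether any smaller contribution of depth is possible once (1) fails.

Our main result is a family of nondecreasing sigmoids $\sigma_s$, indexed by binary sequences $s$, for which

$$V_{\sigma_s}(W,L)=\Theta\big(W\log W+W\log p_s(L)\big)\qquad(2\le L\le W,\ W\text{ large}). \tag{2}$$

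Here $p_s$ is the block complexity of Morse and Hedlund [MH38], and the constants are absolute. Hence a bound of order $WL$ holds throughout the range of (1) exactly when $s$ has positive entropy. Sequences of zero entropy give every sublinear rate $g(L)$, provided $g$ is nondecreasing and $g(L)/L$ is nonincreasing. To our knowledge, no activation with such intermediate growth was known.

We also show that monotone examples must resemble staircases. For $L\ge2$ and $W\ge8$, a nondecreasing sigmoid can violate (1) only if its isolated jumps are dense among its points of increase.

Our activations are specially constructed and have infinitely many pieces. The results do not narrow the gap between $WL\log W$ and $WL^2$ for activations with finitely many polynomial pieces.

Several ingredients come from earlier work. Counting patterns one unit at a time is the method of [BH89], and selecting a parameter with a unit vector follows [KS97, BMM98]. Lemma 2.1 is a quantitative form of Abhyankar's inequality [Abh56], and Lemma 2.2 is in the spirit of the fast sequences of [FM05]. Theorem 3.2 is related to Sontag's sigmoid of infinite VC dimension [Son92] and to results on definable Cantor sets [HW18].

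## 2 UPPER BOUNDS

We use the network model of [BMM98]. The inputs are real, and the computation units are arranged in layers. A unit may receive edges from the inputs and from any lower layer. Every edge has its own weight and every computation unit its own bias, so parameters are not shared. Hidden units apply $\sigma$ to their net input. The single output unit is linear, and a point is labeled $1$ when the output is positive. The VC dimension is the largest size of a set on which all labelings occur. Logarithms are to base 2.

**Definition 1** *For $n\ge0$ put*

$$\tau_n=2^{2^n},\qquad \varepsilon_n=2^{-\tau_n},\qquad I_n=(\varepsilon_{n+1},\varepsilon_n].$$

*Given a binary sequence $s=s_0s_1\ldots$, put $v_n=(1+s_n)\varepsilon_{n+1}/2$ and*

$$\sigma_s(u)=\begin{cases}0&u\le0,\\ v_n&u\in I_n,\\ 1&u>\varepsilon_0.\end{cases}$$

*Let $p_s(L)$ be the number of distinct blocks $s_n\ldots s_{n+L-1}$, $n\ge0$.*

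Since $v_n\in I_{n+1}$, the function $\sigma_s$ is a nondecreasing sigmoid. The function $p_s$ is nondecreasing and satisfies $p_s(a+b)\le p_s(a)p_s(b)$.

We need two lemmas about orders of magnitude. The *level* of a real $y\ne0$ is the least $n\ge0$ with $\big|\log|y|\big|<\tau_{n+1}$. Thus the elements of $I_n$ have level $n$. Throughout, $M$ is an integer exceeding a suitable absolute constant, and $T=\tau_M$. Note that $\tau_{n+1}\ge T\tau_n$ for $n\ge M$. A polynomial is *small* if it has degree at most $M$ and integer coefficients whose absolute values sum to at most $2^{M^2}$.

**Lemma 2.1** *Let $\xi\in\mathbf R^N$ with $1\le N\le M^6$. For $1\le i\le q$, let $y_i=P_i(\xi)/Q_i(\xi)$, where $P_i,Q_i$ are small and do not vanish at $\xi$. If the numbers $h_i=\big|\log|y_i|\big|$ satisfy $h_1\ge T$ and $h_{i+1}\ge Th_i$, then $q\le N$.*

PROOF Suppose $q=N+1$, and put $E=(Mq)^N$. The $(E+1)^q$ polynomials

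$$\prod_i P_i^{\alpha_i}Q_i^{E-\alpha_i},\qquad \alpha\in\{0,\ldots,E\}^q,$$

lie in a space of dimension at most $(MqE+1)^N\le E(E+1)^N$. They therefore satisfy a nontrivial linear relation with integer coefficients $c_\alpha$. Their own coefficients are bounded by $2^{M^2qE}$, so Cramer's rule lets us take $\log\sum|c_\alpha|\le2^{O(M^{13})}$. Both this quantity and $E$ are $o(T)$.

Evaluating at $\xi$ gives $\sum c_\alpha y^\alpha=0$. If $i$ is the last position where $\alpha$ and $\beta$ differ, then

$$\big|\log|y^\alpha/y^\beta|\big|\ge h_i-E\sum_{j<i}h_j\ge T/2 .$$

The largest monomial with a nonzero coefficient thus outweighs all other terms together, a contradiction. ∎

The next lemma says that a fixed sample can single out only polynomially many steps of the staircase.

**Lemma 2.2** *For every $X\in\mathbf R^M$ there is a set $S\supseteq\{0,\ldots,M\}$ of $O(M^5)$ nonnegative integers with the following properties. Let $n_1,\ldots,n_k$ be distinct indices, $k\le M^2$, and let $P,Q$ be small polynomials evaluated at $(X,\varepsilon_{n_1},\ldots,\varepsilon_{n_k})$.*

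1. *Suppose $\varphi$ is a strictly increasing map from $S\cup\{n_1,\ldots,n_k\}$ to the nonnegative integers that fixes $S$ pointwise. Replacing each $\varepsilon_{n_j}$ by $\varepsilon_{\varphi(n_j)}$ preserves the sign of $P$ (positive, negative or zero).*
2. *If $P$ and $Q$ are nonzero, the level of $P/Q$ is within distance $1$ of $S\cup\{n_1,\ldots,n_k\}$.*

PROOF Start with $S_0=\{0,\ldots,M\}$. Let $\Lambda_i$ be the set of levels of quotients of nonzero values of small polynomials at $(X,(\varepsilon_n)_{n\in S_i})$. Obtain $S_{i+1}$ by adding to $S_i$ all indices within distance $1$ of $\Lambda_i$. Put $S=S_{M^2+1}$.

To bound its size, choose a maximal subset of $\Lambda_i$ whose elements are at distance at least $2$ from each other and from $S_i$. Say it has $q$ elements. Take one quotient for each of these levels, together with the numbers $\varepsilon_n$, $n\in S_i\setminus S_0$. Sorted by level, they satisfy the separation hypothesis of Lemma 2.1. As long as $M+|S_i|\le M^6$, that lemma gives

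$$q+|S_i|-(M+1)\le M+|S_i|,$$

so $q\le2M+1$. By maximality, every element of $S_{i+1}$ is within distance $2$ of $S_i$ or of one of these $q$ points. By induction, $S_i$ lies within distance $2i$ of a set of at most $(i+1)(2M+1)$ points. Hence $|S_i|=O(M^5)$ for $i\le M^2+1$, which also justifies each use of Lemma 2.1.

Since $k\le M^2$, there is an $i\le M^2$ such that no $n_j$ lies in $S_{i+1}\setminus S_i$. Call $n_j$ *outer* if it is not in $S_i$. Outer indices exceed $M$ and are at distance at least $2$ from $\Lambda_i$. Expand

$$P=\sum_\alpha P_\alpha\varepsilon^\alpha$$

in the variables with outer indices. The coefficients are values of small polynomials at $(X,(\varepsilon_n)_{n\in S_i})$. Discard those that vanish. For two remaining terms,

$$\log\left|\frac{P_\alpha\varepsilon^\alpha}{P_\beta\varepsilon^\beta}\right|=\log\left|\frac{P_\alpha}{P_\beta}\right|-\sum_j(\alpha_j-\beta_j)\tau_{n_j}. \tag{3}$$

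Let $n$ be the largest outer index at which the exponents differ, and let $\nu\in\Lambda_i$ be the level of $P_\alpha/P_\beta$. The sum in (3) has the sign of its term with index $n$, and its absolute value lies between $\tau_n/2$ and $2M\tau_n$. If $\nu\le n-2$, the logarithm on the right has absolute value less than $\tau_{n-1}$, and the sum dominates. If $\nu\ge n+2$, that logarithm has absolute value at least $\tau_{n+2}$, and it dominates.

In both cases (3) has absolute value at least $T$. There are at most $2^{M^2}$ terms, so $P$ equals its largest term times a factor in $[1/2,3/2]$. Which term is largest depends only on the coefficients and on the order of the outer indices relative to one another and to $\Lambda_i\subseteq S$. The map $\varphi$ preserves these data and keeps outer indices outside $S_{i+1}$. If no terms remain, $P$ is zero before and after the replacement. This proves part 1.

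For part 2, expand $Q$ in the same way. Then $P/Q=\theta(P_\alpha/Q_\beta)\varepsilon^{\alpha-\beta}$ with $\theta\in[1/3,3]$. If $\alpha=\beta$, its level is within $1$ of $\Lambda_i$. Otherwise the estimates following (3) place its level within $1$ of $\Lambda_i$ or of an outer index. ∎

We can now state the upper bound.

**Theorem 2.1** *There is an absolute constant $C$ such that, for every binary sequence $s$ and all $2\le L\le W$,*

$$V_{\sigma_s}(W,L)\le CW\big(\log W+\log p_s(L)\big).$$

The idea is as follows. Apart from steps singled out by the sample, a unit with $d$ parameters can reach only $d$ new places on the staircase, and each later layer moves only a bounded distance from those places. The network therefore sees at most $W$ freely chosen windows of $s$, each of length $O(L)$. Moving the windows to other positions with the same contents and relative arrangement preserves the available labelings. This reduces the problem to counting networks that use polynomially many steps.

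PROOF OF THEOREM 2.1 Fix an architecture and $m$ input points, with $m$ larger than a suitable absolute constant. Put $M=mW$. At most $W$ inputs have outgoing edges, so the relevant coordinates of the sample, padded with zeros, form a vector $X\in\mathbf R^M$. Take $S$ from Lemma 2.2.

For a given parameter vector, say that $n$ is *active* at a hidden unit if its net input lies in $I_n$ on some sample point. A unit with parameters $w\in\mathbf R^d$ has net inputs $u_j=w\cdot z_j$, $1\le j\le m$. Each entry of $z_j$ is $0$, $1$, a coordinate of $X$, or $v_n$ with $n$ active in a lower layer.

All matrices below have at most $W+1$ columns, with entries of these kinds or of the form $\varepsilon_n$, up to sign. After the entries are doubled, their minors are small polynomials in $X$ and the $\varepsilon_n$. Two minors involve at most $2(W+1)^2\le M^2$ indices, so Lemma 2.2 applies to them.

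*Locating the active indices.* Fix a parameter vector and a hidden unit with $d$ parameters. Let $A$ be the set of indices active in lower layers. Choose a maximal set of indices active at this unit that are at distance at least $2$ from each other and at least $4$ from $S\cup A$. Call them *anchors*, and choose one sample point witnessing each.

We claim that the corresponding vectors $z_j$ are linearly independent. Otherwise a minimal dependency gives $\sum c_ju_j=0$, where the $c_j$ are, up to sign, nonzero minors of a common size. There are between $2$ and $d+1$ terms. The two largest, $c_ju_j$ and $c_{j'}u_{j'}$, therefore agree in absolute value up to a factor $d$. If $n$ is the larger of their anchors, then

$$\tau_n-\tau_{n-1}-\log d\ \le\ \big|\log|c_j/c_{j'}|\big|\ \le\ \tau_{n+1}+\log d .$$

Since $n>M$, the level of $c_j/c_{j'}$ is within $1$ of $n$. By Lemma 2.2 it is also within $1$ of $S\cup(A+1)$. So $n$ is within $3$ of $S\cup A$, a contradiction.

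The unit thus has at most $d$ anchors, and the network has at most $W$. List them as $n_1,\ldots,n_W$, padding with copies of $M+1$ if necessary. By maximality and induction on the layer, every active index is within $3L$ of $S\cup\{n_1,\ldots,n_W\}$.

*Classifying the anchors.* Put $R=3L+1\le M$. The *type* of a tuple $(n_1,\ldots,n_W)$ of integers exceeding $M$ records

- the blocks $s_{n_i-R}\ldots s_{n_i+R}$, and
- the differences $n_i-n_j$ and $n_i-c$ for $c\in S$, truncated to $[-2R-1,2R+1]$.

For each $i$, there are $O(R|S|)$ possibilities for the truncated differences from $S$. The truncated differences among the $n_i$ are determined by their order and their truncated consecutive gaps. The number of types is therefore at most

$$M^{O(W)}p_s(2R+1)^W\le M^{O(W)}p_s(L)^{9W}. \tag{4}$$

Fix a representative $(n_1^*,\ldots,n_W^*)$ of each type. Let $A^*$ be the set of indices within $R$ of $S\cup\{n_1^*,\ldots,n_W^*\}$, so that $|A^*|=M^{O(1)}$.

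*Moving the anchors.* We show that a labeling realized with anchors of a given type can also be realized with all active indices in the corresponding $A^*$.

Define $\varphi$ to be the identity within distance $R$ of $S$, and set $\varphi(n_i+j)=n_i^*+j$ for $|j|\le R$. Equality of the truncated differences makes $\varphi$ well defined and strictly increasing. For every active $n$ we have $\varphi(n+1)=\varphi(n)+1$ and $s_{\varphi(n)}=s_n$. The substitution $\varepsilon_n\mapsto\varepsilon_{\varphi(n)}$ therefore turns $I_n$ into $I_{\varphi(n)}$ and $v_n$ into $v_{\varphi(n)}$.

For each hidden unit and each sample point, write down whichever of the conditions

$$w\cdot z_j\le0,\qquad \varepsilon_{n+1}<w\cdot z_j\le\varepsilon_n,\qquad w\cdot z_j>\varepsilon_0$$

holds. For the output unit, write down the inequalities specifying the labels. Each unit now has a feasible linear system in its own parameters. Make the system homogeneous by introducing one further variable, required to be positive.

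Feasibility of such a system depends only on the signs of the minors of its matrix. To see this, write the inequalities as $\ge0$ or $>0$. By Motzkin's transposition theorem [Sch86], the system is infeasible exactly when some nonnegative combination of its rows vanishes and gives positive weight to a strict row. The combination can be taken on a minimally dependent set of rows. The signs of the minors determine these sets and, by Cramer's rule, the signs in their dependencies.

By Lemma 2.2, every system remains feasible after the substitution. Different units have disjoint parameters, so we may choose their solutions independently. By induction on the layer, the resulting network has hidden output $v_{\varphi(n)}$ wherever the original had $v_n$, and retains the outputs $0$ and $1$. It gives the same labels, and its active indices lie in $A^*$.

*Counting.* Fix $A^*$, and consider parameter vectors whose active indices lie in it. Process the units in order of layers. Given the earlier outputs on the sample, the outputs of a hidden unit (or the labels, for the output unit) are determined by the signs of $K=M^{O(1)}$ affine functions of its $d$ parameters. There are at most $(2K+1)^d$ such sign vectors. Multiplying over the units gives $M^{O(W)}$ labelings.

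Together with (4), this shows that a shattered sample satisfies

$$2^m\le(mW)^{O(W)}p_s(L)^{9W}.$$

Thus $m/W=O\big(\log(2+m/W)+\log W+\log p_s(L)\big)$, which implies the theorem. ∎

The same bound holds for the pseudo-dimension, since a real threshold can be supplied through one extra input to the output unit. Also, $p_s(L)\le2^L$. Up to depth $\log W$, all these networks therefore have VC dimension $O(W\log W)$, however they behave at greater depths.

## 3 LOWER BOUNDS

We first show that a network can exploit the windows counted above.

**Theorem 3.1** *Let $s$ be a binary sequence and let $\ell\ge1$. If $L\ge3\ell+1$ and $W\ge30\ell$, then*

$$V_{\sigma_s}(W,L)\ge\left\lfloor\frac W2\right\rfloor\left\lfloor\frac{\log p_s(\ell)}2\right\rfloor .$$

*The shattered points can be taken to be binary.*

PROOF Let $B\subseteq\mathbf F_2^\ell$ be the set of blocks of length $\ell$ in $s$, and put $k=\lfloor\frac12\log|B|\rfloor$. We may assume $k\ge1$.

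A standard hashing argument gives a linear map that sends $B$ onto $\mathbf F_2^k$. Indeed, a random affine map has pairwise independent uniform values. The number of elements of $B$ sent to a given point has mean $|B|/2^k$ and smaller variance. By Chebyshev's inequality and a union bound, some point is missed with probability less than $4^k/|B|\le1$. Take an affine map that misses no point and drop its constant term. Let $c_1,\ldots,c_k\in\{0,1\}^\ell$ be the rows of the resulting matrix. They are distinct because the map is onto.

Put $N=\lfloor W/2\rfloor$. We shatter the $Nk$ points $(e_i,c_j)$, where $e_i$ is the $i$-th unit vector of $\mathbf R^N$. Given a labeling, choose $n_i$ so that, for every $j$, the label of $(e_i,c_j)$ is

$$\sum_{t=1}^{\ell}c_{j,t}\,s_{n_i+t-1}\pmod 2 .$$

The network selects $n_i$, reads the block starting there, and computes this parity.

On input $(x,c)$, the first unit computes $y_0=\sigma_s(\sum_i\varepsilon_{n_i}x_i)$. For $1\le t\le\ell$, two units in layer $t+1$ compute

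$$y_t=\sigma_s(y_{t-1}),\qquad y_t'=\sigma_s(2y_{t-1}).$$

If $x=e_i$, then $y_t=v_{n_i+t}$. Moreover, $2v_n$ lies in $I_{n+1}$ when $s_n=0$ and in $I_n$ when $s_n=1$. Hence $y_t'-y_t$ is zero when $s_{n_i+t-1}=0$, and lies in $(0,1)$ otherwise.

Write $H(u)=1$ for $u>0$ and $H(u)=0$ otherwise. On any finite set, $H(u)=\sigma_s(\kappa u)$ for large $\kappa$, so we may use threshold units. In layer $\ell+2$ compute

$$b_t=H(y_t'-y_t+c^{(t)}-1)=c^{(t)}s_{n_i+t-1},$$

where $c^{(t)}$ is the $t$-th coordinate of the input $c$. Combine these bits successively using

$$a\oplus b=H\big(a+b-2H(a+b-3/2)-1/2\big),$$

at a cost of two layers and seven parameters per operation. The output unit returns the parity minus $1/2$.

The network has $3\ell+1$ layers and

$$(N+1)+4\ell+4\ell+7(\ell-1)+2\le W$$

parameters. ∎

**Corollary 3.1** *Formula (2) holds for every $s$, with absolute constants.*

PROOF Two-layer threshold networks with real inputs attain VC dimension $\Omega(W\log W)$ ([Sak93]; see [AB99, Chapter 6]), and $\sigma_s$ simulates them on finite sets. This suffices when $L<30$. Otherwise apply Theorem 3.1 with $\ell=\lfloor L/30\rfloor$, noting that $p_s(L)\le p_s(\ell)^{60}$. The larger of the two lower bounds matches Theorem 2.1. ∎

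The entropy of $s$ is $\lim_L L^{-1}\log p_s(L)$, which equals the infimum over $L$ by subadditivity. If it is positive, (2) gives $\Omega(WL)$. If it is zero, (2) gives $o(WL)$ at $L=\lfloor W/10\rfloor$. We next prescribe the rate.

**Corollary 3.2** *Let $g$ be nondecreasing on the positive integers, with $g(1)=1$ and $g(L)/L$ nonincreasing. There is a nondecreasing sigmoid $\sigma$ such that, for large $W$ and all $2\le L\le W$,*

$$V_\sigma(W,L)=\Theta\big(W\log W+Wg(L)\big).$$

*In particular, for every $0<\alpha\le1$, some nondecreasing sigmoid has maximal VC dimension $\Theta(W^{1+\alpha})$ at unrestricted depth.*

PROOF For each $\ell\ge1$, put $q_\ell=\lfloor\ell/g(\ell)\rfloor\ge1$. List all binary words of length $\ell$ that vanish outside the positions $q_\ell,2q_\ell,\ldots,\lfloor g(\ell)\rfloor q_\ell$. Concatenate these words in order of length, following the $i$-th word by $i$ zeros. The resulting sequence $s$ has $p_s(L)\ge2^{\lfloor g(L)\rfloor}$.

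The $i$-th word has length at most $i$. Apart from at most $2L^2$ initial windows, a window of length $L$ therefore meets at most one word, say of length $\ell$. Its ones lie in an arithmetic progression with at most $2g(L)+1$ terms. For $\ell\le L$ this follows from $g(\ell)\le g(L)$, and for $\ell>L$ from $q_\ell\ge L/(2g(L))$. A window contains at most $L^3$ nonempty progressions, so

$$p_s(L)\le2L^2+L^3\,2^{2g(L)+1}.$$

Now apply (2), using $\log L\le\log W$. For the last assertion take $g(L)=L^\alpha$ and $L=W$, since a network has no more layers than parameters. ∎

Finally, we show why the examples have isolated steps. A *point of increase* of a nondecreasing function is a point near which it is not constant. An isolated point of increase is a jump between two constant pieces.

**Theorem 3.2** *Let $f$ be a nondecreasing sigmoid, and let $K$ be its set of points of increase. Suppose some open interval $U$ meets $K$ in a nonempty set without isolated points. Then $V_f(W,L)\ge\lfloor L/2\rfloor\lfloor W/2\rfloor$ whenever $L\ge2$ and $W\ge\max(8,10L-14)$.*

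This covers, for example, every strictly increasing sigmoid, however discontinuous.

PROOF If $f$ has a finite nonzero derivative somewhere, (1) applies. Otherwise we show that the two-layer network

$$F(a,x)=f(a+x_1)-f(a+x_2)-x_3,$$

which has eight parameters, shatters arbitrarily large sets as $a$ varies.

We define a nonempty family of *good* open intervals with the following property. Given finitely many good intervals $J_i$, there is one input $x$ such that each $J_i$ contains a good interval on which $F(\cdot,x)>0$ and another on which $F(\cdot,x)\le0$. Applying this $m$ times produces $m$ shattered inputs.

Suppose first that $K$ contains an open interval, and call its open subintervals good. Let $\mu$ be the Stieltjes measure of $f$. Since $f'=0$ almost everywhere, $\mu$ is singular, and its symmetric derivative is infinite $\mu$-almost everywhere [Rud87, Chapter 7]. Each $J_i$ has positive length and positive $\mu$-measure. It therefore contains points $\alpha_i,\beta_i$ with

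$$f'(\alpha_i)=0,\qquad \lim_{r\downarrow0}\mu\big((\beta_i-r,\beta_i+r)\big)/r=\infty .$$

Take $x=(\delta,-\delta,\delta)$ with $\delta>0$ sufficiently small. Then $F<0$ within $\delta/2$ of every $\alpha_i$, and $F>0$ within $\delta/2$ of every $\beta_i$.

Otherwise the closed set $K$ is nowhere dense. Call an open subinterval of $U$ good if it meets $K$. Each $J_i\cap K$ is uncountable. It contains the left endpoint $\alpha_i$ of a complementary interval of $K$, and also a point $\beta_i$ that is a limit of points of $K$ from the right.

Choose $\delta>0$ smaller than the lengths of all these complementary intervals. Then choose $\gamma_i\in K\cap(\beta_i,\beta_i+\delta)$ and $0<\delta'<\min_i(\gamma_i-\beta_i)$. Take $x=(\delta,\delta',0)$. For $a$ near $\alpha_i$, both arguments of $f$ lie in the same complementary interval, so $F=0$. For $a$ near $\beta_i$, they lie on opposite sides of $\gamma_i$, so $F>0$. Small neighborhoods of $\alpha_i$ and $\beta_i$ are good, as required. ∎
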